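# Contiguity of a shuffled Markov chain to an independent sample, with applications to density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ observations of a stationary Markov chain on a standard Borel space, with invariant law $\mu$. We determine when these observations, once their order is forgotten, are contiguous to an independent sample from $\mu$. This happens if and only if two consecutive states have a square integrable joint density $k$ with respect to $\mu\otimes\mu$ and a maximal correlation smaller than one. The contiguity is then mutual, and the likelihood ratio converges in law to that of two Gaussian measures. For every $n$, the total variation distance is at most $2\|k-1\|_2$. If the criterion holds and $k\in L^q$ for some $q>2$, the likelihood ratio is bounded in some $L^p$, $p>1$, uniformly in $n$. Deviation bounds proved for independent data then extend to the chain, for every procedure that ignores the order. No smoothness is assumed.

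*Key words:* Markov chain, Contiguity, Hilbert–Schmidt operator, Stationary density, Transition density, Model selection.

## 1 Introduction

Density estimators computed from dependent data often behave as if the data were independent. This has mostly been checked one procedure at a time. Hart and Vieu (1990) treat cross-validation, and Comte and Merlevède (2002) treat model selection for mixing sequences. For Markov chains, Lacour (2008) proves oracle inequalities for penalized projection estimators of the stationary density and of the density of two consecutive states. In the corrected version (Lacour, 2012), which rests on the inequality of Adamczak (2008), the penalty is proportional to $\mu(A)\mathbb E_A(\tau^2)D_m/n$. Here $\tau$ is the return time to an atom $A$ and $D_m$ is the dimension of the model, so the penalty depends on the unknown chain. Lerasle (2011) and Asin and Johannes (2017) obtain data-driven rules under conditions on the mixing coefficients.

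Comparisons that do not refer to a given estimator are rarer. Grama and Neumann (2006) show that nonparametric autoregression is locally equivalent to regression, in Le Cam's sense, for smoothness larger than $5/2$. The closest work to ours is Neumann (1998). He couples a weakly dependent sample with an independent one so that the two sets of points differ by about $\sqrt n\log n$ elements. This is enough for statistics that are insensitive to such a change.

Most estimators of the stationary density, including Lacour's, ignore the order of the observations. We therefore compare the law of the randomly permuted trajectory with the law of an independent sample. Let $k$ be the density of $(X_0,X_1)$ with respect to $\mu\otimes\mu$, and let $\rho$ be the maximal correlation of $X_0$ and $X_1$. For stationary chains we prove the following.

- The two laws are contiguous if and only if $k$ exists, $k\in L^2$ and $\rho<1$ (Theorem 1). Under this condition, every symmetric event whose probability tends to one for independent data has the same property for the chain, and conversely.
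- Under the same condition, the likelihood ratio has an explicit limit, which allows limit laws to be transferred (Theorem 2).
- The total variation distance is at most $2\|k-1\|_2$ for all $n$. If $\rho<1$ and $k\in L^q$ for some $q>2$, the likelihood ratio is bounded in some $L^p$, $p>1$ (Theorem 4).

The likelihood ratio is a sum over Hamiltonian paths, and its second moment is in general unbounded. We write it as a scalar product of two matrix-valued permanents whose second moments can be computed exactly. The algebraic identity behind this is classical, and Raz and Spieker (1995) used it to study the rank of the matrix of Hamiltonian unions of two matchings. The ordinary permanent is the likelihood ratio for independent pairs whose two coordinates are shuffled separately. Its chaos expansion and the resulting contiguity are due to Harchaoui, Liu and Pal (2024). Han and Niles-Weed (2024) obtain related dimension-free bounds for shuffled independent variables. On a finite state space, the Gaussian limit comes from the local limit theorem of Kolmogorov (1949), which we use. To our knowledge, the three theorems are new for general state spaces.

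Section 2 gives the assumptions and some examples, and Section 3 states the comparison theorems. Sections 4 and 5 apply them to the stationary density and to the transitions. All proofs are in Section 6.

## 2 The framework

### 2.1 Assumptions on the Markov chain

Let $(X_i)_{i\ge0}$ be a Markov chain on a standard Borel space $E$, with kernel $P$ and invariant probability $\mu$. We write $\|\cdot\|_q$ for the $L^q$ norm with respect to $\mu$ or one of its powers. Let $L^2_0$ be the space of centered functions in $L^2(\mu)$, and $P_0$ the restriction of $P$ to $L^2_0$. The operator norm $\rho=\|P_0\|$ is the maximal correlation of $X_0$ and $X_1$. We use the following assumptions.

**A1.** $X_0$ has law $\mu$.

**A2.** The law of $(X_0,X_1)$ has a density $k$ with respect to $\mu\otimes\mu$, and $\|k\|_2<\infty$.

**A3.** $\rho<1$.

Assumption A2 says that $P$ is a Hilbert–Schmidt operator. The Hilbert–Schmidt norm of $P_0$ is then $\|k-1\|_2$. Some results need slightly more.

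**A2′.** A2 holds and $\|k\|_q<\infty$ for some $q>2$.

Let $\xi_1,\xi_2,\dots$ be independent with law $\mu$. We write $X=(X_1,\dots,X_n)$ and $\xi=(\xi_1,\dots,\xi_n)$. A set or a function on $E^n$ is *symmetric* if it is invariant under permutations of the coordinates. Let $Q_n$ be the law of $X$ after an independent uniform permutation. Under A1 and A2, its density with respect to $\mu^{\otimes n}$ is

$$L_n(z)=\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\prod_{i=1}^{n-1}k(z_{\sigma(i)},z_{\sigma(i+1)}).$$

For symmetric $T\ge 0$ we have $\mathbb E\,T(X)=\mathbb E[T(\xi)L_n(\xi)]$.

### 2.2 Examples of chains

If A2 holds and $k>0$ almost everywhere, then A3 holds. Indeed, $P_0$ is compact, so its norm is attained. Moreover, $\|Pu\|_2=\|u\|_2$ forces $u(X_1)$ to be a function of $X_0$, and hence $u$ to be constant.

For a chain with transition density $\pi$ and stationary density $f$, we have $k(x,y)=\pi(x,y)/f(y)$. Thus A2′ and A3 hold on $[0,1]^d$ when $\pi$ is positive and bounded and $f$ is bounded away from zero.

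For the Gaussian autoregression with coefficient $a\in(-1,1)$, we have $\rho=|a|$, and $k\in L^q$ when $|a|(q-1)<1$. So A2′ and A3 hold here too.

A Metropolis–Hastings chain with rejections and a non-atomic target does not satisfy A2.

## 3 Comparison with an independent sample

### 3.1 Asymptotic results

**Theorem 1.** *Under A1, the following statements are equivalent.*

*(i) For all symmetric sets $B_n\subset E^n$, $\mathbb P(\xi\in B_n)\to0$ implies $\mathbb P(X\in B_n)\to0$.*

*(ii) The sequences $Q_n$ and $\mu^{\otimes n}$ are mutually contiguous.*

*(iii) A2 and A3 hold.*

No irreducibility or mixing condition is imposed in this statement.

Under A1–A3, the covariance operator in the central limit theorem for the chain is

$$\Sigma=I+\sum_{l\ge1}\big(P_0^l+P_0^{*l}\big).$$

The operator $\Sigma-I$ is Hilbert–Schmidt. For $t=(I-P_0)u$ we have $\langle t,\Sigma t\rangle=\|u\|_2^2-\|P_0u\|_2^2$, so that $\Sigma\ge\frac{1-\rho}{1+\rho}I$.

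Let $(e_j)$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_j$. Let $Z$ be an isonormal Gaussian process on $L_0^2$, and set

$$\Lambda=\prod_j\lambda_j^{-1/2}\exp\Big\{\tfrac12(1-\lambda_j^{-1})Z(e_j)^2\Big\}.$$

By Kakutani's theorem, $\Lambda>0$ and $\mathbb E\Lambda=1$. This variable is the likelihood ratio of the Gaussian process with covariance $\Sigma$ with respect to $Z$. For $t\in L^2_0$, put $Z_n(t)=n^{-1/2}\sum_{i\le n}t(\xi_i)$.

**Theorem 2.** *Under A1–A3, $L_n(\xi)$ converges in law to $\Lambda$, and*

$$\|Q_n-\mu^{\otimes n}\|_{TV}\longrightarrow\tfrac12\mathbb E|\Lambda-1|.$$

*Let $T_n$ be symmetric statistics with values in a Polish space. Assume that, for all $d$ and all $t_1,\dots,t_d\in L^2_0$, the vector $(T_n(\xi),Z_n(t_1),\dots,Z_n(t_d))$ converges in law to $(T,Z(t_1),\dots,Z(t_d))$. Then, for every bounded continuous $\phi$,*

$$\mathbb E\,\phi(T_n(X))\longrightarrow\mathbb E[\phi(T)\Lambda].$$

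**Remark 3.** If $T$ is independent of $Z$, the limit law of $T_n$ is the same for the chain and for independent data. If some $\lambda_j\ge2$, then $\mathbb E\Lambda^2=\infty$, and hence $\|L_n\|_2\to\infty$. This happens for the Gaussian autoregression as soon as $a\ge1/3$. So Theorem 1 cannot be proved by bounding the second moment of $L_n$.

### 3.2 Non-asymptotic bounds

**Theorem 4.** *(a) Under A1 and A2, for all $n$,*

$$\|Q_n-\mu^{\otimes n}\|_{TV}\le2\|k-1\|_2.$$

*(b) Let $q>2$, $M<\infty$ and $\rho_0<1$. There exist $p>1$ and $C<\infty$, depending only on $(q,M,\rho_0)$, with the following property. If A1 and A2 hold, $\|k-1\|_q\le M$ and $\rho\le\rho_0$, then*

$$\sup_n\|L_n\|_p\le C.$$

*Consequently, with $p'=p/(p-1)$, every symmetric $T\ge0$ and every symmetric set $B$ satisfy*

$$\mathbb E\,T(X)\le C\big(\mathbb E\,T(\xi)^{p'}\big)^{1/p'},\qquad \mathbb P(X\in B)\le C\,\mathbb P(\xi\in B)^{1/p'}.\tag{1}$$

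**Remark 5.** Under A1, A2′ and A3, suppose that the loss $T$ of a symmetric procedure satisfies $\mathbb P(T(\xi)>r_n+u/n)\le e^{-u}$ for all $u>0$. Then (1) gives $\mathbb E\,T(X)\le r_n+Cp'/n$. The leading term is unchanged, and the dependence only adds a term of order $1/n$.

The bounds of Theorem 4 also hold when the $X_i$ are observed through independent noises with a common kernel, since this operation commutes with the shuffle.

## 4 Estimation of the stationary density

Suppose that $E=\mathbb R$ and that $\mu$ has a density, whose restriction $f$ to $[0,1]$ is bounded. Let $\|\cdot\|$ be the norm of $L^2([0,1],dx)$. Consider nested subspaces $S_m$ of this space, with distinct dimensions $1\le D_m\le n$, such that

$$\|t\|_\infty\le r_0\sqrt{D_m}\,\|t\|\qquad\text{for all }t\in S_m.$$

Functions in $S_m$ are extended by zero outside $[0,1]$. Let $\hat f_m$ minimize $\gamma_n(t)=\|t\|^2-\frac2n\sum_{i\le n}t(X_i)$ over $S_m$. Set $\tilde f=\hat f_{\hat m}$, where $\hat m$ minimizes $\gamma_n(\hat f_m)+\mathrm{pen}(m)$.

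**Corollary 6.** *Assume A1, A2′ and A3, and take $\mathrm{pen}(m)=16r_0^2D_m/n$. Then*

$$\mathbb E\|\tilde f-f\|^2\le\inf_m\big\{3\,d^2(f,S_m)+4\,\mathrm{pen}(m)\big\}+\frac{C}{n},$$

*where $C$ depends only on $r_0$, $q$, and bounds on $\|f\|_\infty$, $\|k\|_q$ and $(1-\rho)^{-1}$.*

The chain no longer appears in the penalty. Our assumptions do not contain those of Lacour (2012), who allows kernels without a density.

When only the observations in a window $W$ are used, the global condition A2 can be replaced by local conditions and a moment of the return time. Let $\mu(W)>0$, $\mu_W=\mu(\cdot\mid W)$ and $\tau=\inf\{i\ge1:X_i\in W\}$.

**Corollary 7.** *Assume that the chain is stationary and ergodic, and that:*

- *for some $M$, $P(x,B)\le M\mu(B)$ for all $x\in E$ and all $B\subset W$;*
- *the resulting density of $P$ is positive almost everywhere on $W\times W$;*
- *$\mathbb E_{\mu_W}(\tau^2)<\infty$.*

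*Then the shuffled law of the first $n$ values taken in $W$ by $(X_i)_{i\ge1}$ is contiguous to $\mu_W^{\otimes n}$. If $\mathbb E_{\mu_W}(\tau^q)<\infty$ for some $q>2$, its density with respect to $\mu_W^{\otimes n}$ is bounded in some $L^p$, $p>1$, uniformly in $n$.*

Note that here the number of visits to $W$ is fixed, rather than the observation time.

## 5 Estimation from the transitions

Let $\mu_2$ be the law of $(X_0,X_1)$. If $\mu$ is non-atomic, the set of all transitions cannot be contiguous to a sample from $\mu_2$, because consecutive pairs share a coordinate. It is enough to keep every second transition. For $\ell\ge1$, define

$$Y_i^{(\ell)}=\big(X_{(i-1)(\ell+1)+1},\,X_{(i-1)(\ell+1)+2}\big).$$

**Corollary 8.** *Assume A1–A3.*

*(a) The chain $Y^{(1)}$ satisfies A1–A3 with invariant law $\mu_2$, and with the same $\rho$ and the same norms $\|k-1\|_q$. In particular, its shuffled law and $\mu_2^{\otimes n}$ are mutually contiguous.*

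*(b) For all $n$ and $\ell$, the shuffled law of $Y^{(\ell)}_1,\dots,Y^{(\ell)}_n$ is within total variation distance $2\rho^{\ell-1}\|k-1\|_2$ of $\mu_2^{\otimes n}$.*

*(c) Assume also A2′, that $E=\mathbb R$, and that $\mu_2$ has a density whose restriction $g$ to $[0,1]^2$ is bounded. Then Corollary 6 holds for $g$, with models on $[0,1]^2$ and the contrast averaged over the $2n$ transitions of $X_1,\dots,X_{2n+1}$.*

The operation in (b) does not depend on the chain. So (b) bounds the Le Cam deficiency of a trajectory of length $(\ell+1)n$ with respect to $n$ independent transitions, without any smoothness condition. The gap $\ell$ needed for a given error does not depend on $n$. Without the shuffle it must grow like $\log n$, already for a Gaussian autoregression with $a\neq0$.

## 6 Proofs

### 6.1 A factorization of the likelihood ratio

In this subsection, $k$ and $k'$ are nonnegative functions in $L^2(\mu\otimes\mu)$ whose integrals in each variable are equal to one. We put $h=k-1$ and $h'=k'-1$. We write $L_n^k$ when the kernel has to be specified.

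Let $N=\lceil n/2\rceil$. The group $\mathfrak S_N$ acts on $\mathcal V=\{v\in\mathbb R^N:\sum v_i=0\}$ by permuting the coordinates. Let $U_\sigma$ be the induced orthogonal representation on the exterior algebra $\bigoplus_j\bigwedge^j\mathcal V$. Let $J$ act as $(-1)^j$ on $\bigwedge^j\mathcal V$. We have

$$\sum_j(-z)^j\operatorname{tr}\Big(U_\sigma\big|_{\bigwedge^j\mathcal V}\Big)=\det(I-z\sigma|_{\mathcal V})=\frac{\prod_c(1-z^{|c|})}{1-z},$$

where $c$ runs over the cycles of $\sigma$. Taking $z\to1$ and $z=-1$ gives

$$\operatorname{tr}(JU_\sigma)=N\,\mathbf 1\{\sigma\text{ is an }N\text{-cycle}\},\qquad \operatorname{tr}U_\sigma=\frac12\prod_c\big(2\cdot\mathbf 1\{|c|\text{ is odd}\}\big).\tag{2}$$

For $x,y\in E^N$, define the matrix

$$F_k(x,y)=\frac1{N!}\sum_{\sigma\in\mathfrak S_N}U_\sigma\prod_{i=1}^Nk(x_i,y_{\sigma(i)}).$$

Matrices carry the Frobenius norm $|\cdot|$, and $\|F\|_s$ is the norm of $|F|$ in $L^s(\mu^{\otimes2N})$.

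**Lemma 9.** *For all $n$ and all $p\ge1$,*

$$\|L_n^k\|_p\le\|F_k\|_{2p}^2,\qquad \|L^k_n-L^{k'}_n\|_1\le\big(\|F_k\|_2+\|F_{k'}\|_2\big)\|F_k-F_{k'}\|_2.$$

*Proof of Lemma 9.* We first shuffle the odd and the even observations separately. Call them $x_1,\dots,x_N$ and $y_1,\dots,y_{n-N}$. The resulting density $\tilde L_n$ is the average of $\prod_ik(z_i,z_{i+1})$ over the $N!(n-N)!$ arrangements $z$ that alternate between $x$ and $y$ and start with an $x$. Since $L_n$ is the symmetrization of $\tilde L_n$, it suffices to prove both bounds for $\tilde L_n$.

Write $F=F_k(x,y)$ and $F^\dagger=F_k(y,x)$. By (2),

$$\operatorname{tr}(JF^\dagger F)=\frac N{(N!)^2}\sum_{\sigma,\omega:\ \omega\sigma\text{ is an }N\text{-cycle}}\ \prod_ik(x_i,y_{\sigma(i)})\prod_jk(y_j,x_{\omega(j)}).$$

The pairs $(\sigma,\omega)$ in this sum are exactly those for which the edges $x_i\to y_{\sigma(i)}$ and $y_j\to x_{\omega(j)}$ form a single cycle.

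Let $E_j$ denote integration with respect to $y_j$. Applied to $F$, it replaces the factor for the edge entering $y_j$ by one. Applied to $F^\dagger$, it does the same for the edge leaving $y_j$.

If $n=2N-1$, deleting the vertex $y_N$ is a bijection from single cycles to arrangements. If $n=2N$, deleting the edge that leaves $y_j$ is a bijection from pairs (single cycle, $j$) to arrangements. Hence

$$\tilde L_{2N-1}=\operatorname{tr}\big(J\,(E_NF^\dagger)(E_NF)\big),\qquad \tilde L_{2N}=\operatorname{tr}\Big(J\Big(\frac1N\sum_jE_jF^\dagger\Big)F\Big).$$

The operators $E_j$ are linear contractions of every $L^s$, and $\|F^\dagger\|_s=\|F\|_s$. Moreover $|\operatorname{tr}(JAB)|\le|A||B|$. Both bounds now follow from bilinearity and the Cauchy–Schwarz inequality. □

Expanding $k=1+h$ gives $F_k=\sum_{r=0}^NF_k^{(r)}$, where

$$F_k^{(r)}=\sum_{|A|=|B|=r}F_{A,B},\qquad F_{A,B}=\frac1{N!}\sum_{\sigma:\,\sigma(A)=B}U_\sigma\prod_{i\in A}h(x_i,y_{\sigma(i)}),$$

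and $A,B$ are subsets of $\{1,\dots,N\}$. The term $F_{A,B}$ depends only on $(x_i)_{i\in A}$ and $(y_j)_{j\in B}$, and is centered in each of these variables. So this is the Hoeffding decomposition of $F_k$, and its terms are orthogonal.

Put $t_l=\operatorname{tr}\big((P_0P_0^*)^l\big)$, and define coefficients $c_r\ge0$ by

$$D(z)=\sum_{r\ge0}c_rz^r=\exp\Big(2\sum_{l\text{ odd}}\frac{t_lz^l}{l}\Big).$$

**Lemma 10.** *For $0\le r\le N$ and $q\ge2$,*

$$\|F_k^{(r)}\|_2^2\le c_r,\tag{3}$$

$$\sum_{|A|=|B|=r}\|F_{A,B}\|_q^2\le\big(2\|h\|_q^2\big)^r,\tag{4}$$

$$\|F_k^{(r)}-F_{k'}^{(r)}\|_2^2\le2^r\|h^{\otimes r}-h'^{\otimes r}\|_2^2.\tag{5}$$

*Proof of Lemma 10.* Let $s$ be real and $k_s=1+sh$. We expand $\|F_{k_s}\|_2^2$ as a sum over pairs $(\sigma,\sigma')$. The scalar product of $U_\sigma$ and $U_{\sigma'}$ is $\operatorname{tr}U_{\sigma'^{-1}\sigma}$.

The integral of $\prod_ik_s(x_i,y_{\sigma(i)})k_s(x_i,y_{\sigma'(i)})$ factorizes over the cycles of $\sigma'^{-1}\sigma$. Let $K_s$ be the operator with kernel $k_s$. A cycle of length $l$ contributes $\operatorname{tr}\big((K_sK_s^*)^l\big)=1+s^{2l}t_l$. By (2),

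$$\sum_rs^{2r}\|F^{(r)}_k\|_2^2=\frac1{2\,N!}\sum_{\sigma\in\mathfrak S_N}\prod_c2\big(1+s^{2|c|}t_{|c|}\big)\mathbf 1\{|c|\text{ is odd}\}.$$

The exponential formula states that $\sum_N\frac{z^N}{N!}\sum_{\sigma\in\mathfrak S_N}\prod_ca_{|c|}=\exp(\sum_la_lz^l/l)$. So the right side above is the coefficient of $z^N$ in

$$\frac12\,\frac{1+z}{1-z}\,D(s^2z).$$

This coefficient is $\sum_{r<N}c_rs^{2r}+\frac12c_Ns^{2N}$, which proves (3). The case $s=0$ also shows that $\operatorname{tr}U_\sigma$ has mean one over $\mathfrak S_N$, for every $N\ge1$.

Let $\Pi_A$ be the average of $U_\sigma$ over the permutations that fix every point of $A$. It is an orthogonal projection. By (2) and the preceding observation, its trace is $2^r$ if $r<N$ and $2^{N-1}$ if $r=N$. Choose an extension $\sigma_b\in\mathfrak S_N$ of each bijection $b:A\to B$. Then

$$F_{A,B}=\binom Nr^{-1}\frac1{r!}\sum_{b:A\to B}U_{\sigma_b}\Pi_A\prod_{i\in A}h(x_i,y_{b(i)}),\qquad |U_{\sigma_b}\Pi_A|\le2^{r/2}.$$

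The factors in the product involve disjoint variables, so $\|F_{A,B}\|_q\le\binom Nr^{-1}2^{r/2}\|h\|_q^r$. There are $\binom Nr^2$ pairs $(A,B)$, which gives (4). The same argument with $h^{\otimes r}-h'^{\otimes r}$ in place of $h^{\otimes r}$, together with orthogonality, gives (5). □

Suppose now that $\|h\|_2\le M$ and $\rho\le\rho_0<1$. Then $t_l\le M^2\rho_0^{2l-2}$. Evaluating $D$ at $1/a$, where $a=(1+\rho_0^2)/2<1$, we get

$$c_r\le C_0a^r,\qquad C_0=\exp\big(4M^2/(1-\rho_0^2)\big).\tag{6}$$

If $k'$ satisfies the same two bounds, then (3), (5) and (6) give, for every integer $r_1$,

$$\|F_k-F_{k'}\|_2^2\le\|k-k'\|_2^2\sum_{r=1}^{r_1}2^rr^2M^{2r-2}+4C_0\sum_{r>r_1}a^r.$$

Also $\|F_k\|_2^2$ and $\|F_{k'}\|_2^2$ are at most $C_0/(1-a)$. None of these bounds depends on $N$. By Lemma 9, among such kernels,

$$\sup_n\|L_n^k-L_n^{k'}\|_1\longrightarrow0\qquad\text{as }\|k-k'\|_2\to0.\tag{7}$$

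### 6.2 Proof of Theorem 4

(a) Put $\eta=\|h\|_2$. We may assume $\eta\le1/2$. Since $t_l\le\eta^{2l}$, we have $D(1)\le(1+\eta^2)/(1-\eta^2)$. Hence $D(1)\le5/3$ and $D(1)-1\le8\eta^2/3$.

For $k'=1$ we have $L_n^{k'}=1$ and $F_{k'}=F_k^{(0)}$. Lemma 9 and (3) then give

$$\|L_n-1\|_1\le\big(\sqrt{D(1)}+1\big)\sqrt{D(1)-1}\le\big(\sqrt{5/3}+1\big)\sqrt{8/3}\;\eta\le4\eta.$$

(b) We use the following inequality (Rio, 2009). If $s\ge2$ and $\mathbb E(V'\mid V)=0$, then

$$\|V+V'\|_s^2\le\|V\|_s^2+(s-1)\|V'\|_s^2.$$

It extends to variables in a Euclidean space by taking the scalar product with an independent standard Gaussian vector. Applying it successively in each of the $2N$ variables gives

$$\|F_k\|_s^2\le\sum_r(s-1)^{2r}\sum_{|A|=|B|=r}\|F_{A,B}\|_s^2.$$

For $2<s<q$, define $\theta$ by $1/s=(1-\theta)/2+\theta/q$. Then $\|F_{A,B}\|_s\le\|F_{A,B}\|_2^{1-\theta}\|F_{A,B}\|_q^\theta$. Hölder's inequality, (3), (4) and (6) yield

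$$\|F_k\|_s^2\le C_0\sum_{r\ge0}\Big[(s-1)^2a^{1-\theta}(2M^2)^\theta\Big]^r.$$

The bracket tends to $a<1$ as $s\downarrow2$. We fix $s>2$ for which it is smaller than one, and apply Lemma 9 with $p=s/2$. Finally, (1) is Hölder's inequality. □

### 6.3 Proof of Theorem 2

Choose increasing finite partitions $\mathcal A_j$ that generate the $\sigma$-field of $E$, and discard their null cells. Let $\bar k_j$ be the average of $k$ over products of cells, and set

$$k_j=(1-1/j)\,\bar k_j+1/j.$$

The kernel $k_j$ is positive and its integrals in each variable equal one. We have $\|k_j-1\|_2\le\|k-1\|_2$, its maximal correlation is at most $\rho$, and $k_j\to k$ in $L^2$. By (7),

$$\lim_{j\to\infty}\sup_n\|L_n^{k_j}-L_n\|_1=0.\tag{8}$$

Let $\Sigma_j$ and $\Lambda_j$ correspond to $k_j$. Since $\Sigma=(I-P_0)^{-1}+(I-P_0^*)^{-1}-I$, the resolvent identity gives

$$\|\Sigma_j-\Sigma\|_{HS}\le2(1-\rho)^{-2}\|k_j-k\|_2.$$

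All these operators are bounded below by $\frac{1-\rho}{1+\rho}I$. The Kullback divergence between the two Gaussian laws is $\frac12\sum(\beta-1-\log\beta)$, summed over the eigenvalues $\beta$ of $\Sigma^{-1/2}\Sigma_j\Sigma^{-1/2}$. It is therefore $O(\|\Sigma_j-\Sigma\|_{HS}^2)$. By Pinsker's inequality,

$$\mathbb E|\Lambda_j-\Lambda|\longrightarrow0.\tag{9}$$

Now fix $j$. Under $k_j$, the successive cells form a finite Markov chain whose transition probabilities are all positive. The function $L_n^{k_j}$ depends only on the vector of cell counts. It equals the probability of this vector under the finite chain, divided by its multinomial probability.

The local limit theorem (Kolmogorov, 1949) applies to both probabilities. It states that, if there are $d+1$ cells, $n^{d/2}$ times the probability of a count vector is uniformly approximated by the Gaussian density given by the central limit theorem. The ratio of the two Gaussian densities is $\Lambda_j$, viewed as a continuous function of finitely many coordinates of $Z$. Hence $L_n^{k_j}(\xi)-\Lambda_j(Z_n)\to0$ in probability.

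It follows that $(T_n(\xi),L_n^{k_j}(\xi))$ converges in law to $(T,\Lambda_j)$ for each $j$. By (8) and (9), $(T_n(\xi),L_n(\xi))$ converges in law to $(T,\Lambda)$. Taking $T_n$ constant gives the convergence of $L_n(\xi)$.

Since $L_n\ge0$ and $\mathbb EL_n(\xi)=\mathbb E\Lambda=1$, the sequence $L_n(\xi)$ is uniformly integrable. We may therefore pass to the limit in $\mathbb E|L_n(\xi)-1|$ and in $\mathbb E[\phi(T_n(\xi))L_n(\xi)]$. □

### 6.4 Proof of Theorem 1

Under (iii), Theorem 2 applies, with $\Lambda>0$ and $\mathbb E\Lambda=1$. So (ii) follows from Le Cam's first lemma (van der Vaart, 1998, Lemma 6.4). Clearly (ii) implies (i). We now assume (i) and prove (iii).

*First step: the chain has a density and is ergodic.* Let $H\subset E^2$ be $\mu\otimes\mu$-null. The set of $z$ such that $(z_i,z_j)\in H$ for some $i\ne j$ is symmetric and $\mu^{\otimes n}$-null. Its probability under the chain is at least $\mathbb P((X_1,X_2)\in H)$, which must therefore vanish. So the density $k$ exists. After modifying $P$ on a null set, we may assume that $P(x,\cdot)\ll\mu$ for all $x$.

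By (i), the empirical frequency of any set $B$ converges in probability to $\mu(B)$. Invariant sets thus have measure $0$ or $1$, and the chain is ergodic.

Put $K=\sum_{l\ge1}2^{-l}P^l=P(2I-P)^{-1}$. If $\mu(B)>0$, then $K\mathbf 1_B>0$ almost everywhere, and hence $PK\mathbf 1_B>0$ everywhere. So the chain is $\mu$-irreducible.

*Second step: an operator identity.* For $u\in L^2(\mu)$ and $t=(I-P)u$,

$$\sum_{i=1}^nt(X_i)=\sum_{i=1}^n\big(u(X_{i+1})-Pu(X_i)\big)+u(X_1)-u(X_{n+1}).$$

By the martingale central limit theorem, $n^{-1/2}\sum_it(X_i)$ is asymptotically normal with variance $\|u\|_2^2-\|Pu\|_2^2$ (Gordin and Lifšic, 1978).

By ergodicity, the range of $I-P$ is dense in $L^2_0$. Take a dense sequence $(u_j)$ in $L_0^2$, and orthonormalize $((I-P)u_j)$ into a basis $(\psi_j)$ of $L^2_0$. Consider the statistic $(n^{-1/2}\sum_i\psi_j(z_i))_j$, with values in a countable product of real lines. For $z=\xi$, it converges in law to the standard product Gaussian measure $\Gamma_0$. For $z=X$, it converges to a centered Gaussian measure $\Gamma$.

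We claim that $\Gamma\ll\Gamma_0$. Otherwise, some compact set would be $\Gamma_0$-null and have positive $\Gamma$-measure. Neighbourhoods of this set, shrinking slowly enough with $n$, would then contradict (i).

By the Feldman–Hájek theorem (see Bogachev, 1998), the covariance matrix of $\Gamma$ defines a bounded, positive, invertible operator $\Sigma$ on $L^2_0$ such that $\Sigma-I$ is Hilbert–Schmidt. We extend it by $\Sigma1=1$. Then

$$\|u\|_2^2-\|Pu\|_2^2=\big\langle(I-P)u,\Sigma(I-P)u\big\rangle.\tag{10}$$

This holds first on the span of the $u_j$. It extends to all $u\in L^2(\mu)$, since both sides are continuous in $u$ and unchanged when a constant is added to $u$.

Write $u=(2I-P)v$ and $t=(I-P)v$, so that $u=v+t$ and $(I-K)u=2t$. By (10), $2\langle v,t\rangle=\langle t,(\Sigma+I)t\rangle$. Hence, for all $u\in L^2(\mu)$,

$$2\langle u,(I-K)u\rangle=\big\langle(I-K)u,\Sigma_1(I-K)u\big\rangle,\qquad \Sigma_1=\tfrac12(\Sigma+3I).\tag{11}$$

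The operator $\Sigma_1-2I$ is Hilbert–Schmidt.

*Third step: proof of A2.* For a $\mu$-irreducible chain, some power of $P$ has a density bounded away from zero on $S\times S$, for some set $S$ with $\mu(S)>0$ (Meyn and Tweedie, 1993, Theorem 5.2.1). So there is a function $w=\delta\mathbf 1_S$, with $\delta>0$, such that the operator

$$Ru=Ku-\langle w,u\rangle w$$

has a nonnegative kernel. With $b=\mu(w)>0$, we have $(I-R)1=(I-R^*)1=bw$.

Let $u\in L^2(\mu)$ and $t=(I-R)u$. Then $\mu(t)=b\langle w,u\rangle$. Therefore

$$(I-K)u=t-b^{-1}\mu(t)w,\qquad \langle u,t\rangle=\langle u,(I-K)u\rangle+b^{-2}\mu(t)^2.$$

Substituting in (11), we obtain

$$2\langle u,t\rangle=\langle t,\Sigma_2t\rangle,\tag{12}$$

where $\Sigma_2$ is self-adjoint and differs from $\Sigma_1$ by an operator of finite rank.

Let $G=\sum_{l\ge0}R^l$, acting on nonnegative functions. Since $\sum_{l<l_1}R^lw=(1-R^{l_1}1)/b$, we have $Gw\le1/b$. Put $w'=w+Rw$, so that $Gw'\le2/b$. The function $w'$ is positive almost everywhere, because $w>0$ on $S$ and $Rw=Kw>0$ almost everywhere outside $S$.

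If $0\le t\le jw'$ for some integer $j$, then $u=Gt$ is bounded and $(I-R)u=t$. So (12) gives

$$2\langle t,Gt\rangle\le\|\Sigma_2\|\,\|t\|_2^2.$$

By monotone convergence, this holds for every nonnegative $t\in L^2(\mu)$. For nonnegative $t$ and $t'$ we have $\langle t',Gt\rangle\le\langle t+t',G(t+t')\rangle$. Thus $G$ is bounded on $L^2(\mu)$, and $(I-R)G=I$.

Taking $u=Gt$ in (12) now shows that $G+G^*=\Sigma_2$. Therefore

$$\sum_{l\ge1}\big(R^l+R^{*l}\big)=\Sigma_2-2I$$

is a Hilbert–Schmidt operator. All terms on the left have nonnegative kernels, so the kernel of $R$ is square integrable. The same is then true of the kernel of $K$, which is at least $k/2$. This proves A2.

*Fourth step: proof of A3.* The operator $P_0$ is now known to be compact, and $I-P_0$ is injective by ergodicity. So $I-P_0$ is invertible. Since $\Sigma$ is positive and invertible, (10) gives $\|u\|_2^2-\|Pu\|_2^2\ge c\|u\|_2^2$ on $L^2_0$, for some $c>0$. Hence $\rho<1$. □

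### 6.5 Proof of Corollary 6

Up to the last line, this is the usual argument for independent data (Birgé and Massart, 1997). Let $f_m$ be the projection of $f$ on $S_m$. Define

$$\nu_n(t)=\frac1n\sum_{i\le n}t(X_i)-\int tf,\qquad V_m=\sup_{t\in S_m,\ \|t\|\le1}\nu_n(t),\qquad \Delta=\max_m\Big(V_m^2-\frac{4r_0^2D_m}n\Big)_+.$$

Let $m'$ index the larger of the two models $S_m$ and $S_{\hat m}$. By the definition of $\hat m$,

$$\|\tilde f-f\|^2\le\|f_m-f\|^2+2\nu_n(\tilde f-f_m)+\mathrm{pen}(m)-\mathrm{pen}(\hat m).$$

Moreover,

$$2\nu_n(\tilde f-f_m)\le\tfrac12\|\tilde f-f\|^2+\tfrac12\|f_m-f\|^2+4V_{m'}^2,\qquad 4V_{m'}^2\le4\Delta+\mathrm{pen}(m)+\mathrm{pen}(\hat m).$$

Hence

$$\|\tilde f-f\|^2\le3\,d^2(f,S_m)+4\,\mathrm{pen}(m)+8\Delta.\tag{13}$$

The statistic $\Delta$ is symmetric, so we first bound it for the sample $\xi$. In that case $\mathbb EV_m\le r_0\sqrt{D_m/n}$. On the unit ball of $S_m$, the variances are at most $\|f\|_\infty$, and the centered functions are bounded by $2r_0\sqrt n$. Talagrand's inequality, in the form of Bousquet (2002), gives with probability at least $1-e^{-x}$

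$$\sqrt n\,V_m\le\tfrac32r_0\sqrt{D_m}+\sqrt{2\|f\|_\infty x}+6r_0x\le\tfrac32r_0\sqrt{D_m}+C_1(1+x).$$

Take $x=r_0\sqrt{D_m}/(4C_1)+u$, and sum the probabilities over the distinct dimensions. This yields

$$\mathbb P\big(n\Delta(\xi)>C_2(1+u)^2\big)\le C_2e^{-u}\qquad\text{for all }u>0,$$

where $C_2$ depends only on $r_0$ and a bound on $\|f\|_\infty$. By (1), $\mathbb E\Delta(X)\le C/n$, and (13) concludes the proof. □

### 6.6 Proof of Corollary 7

The successive values in $W$ form a Markov chain with invariant law $\mu_W$. For $B\subset W$,

$$\mathbb P_x(X_\tau\in B)=\sum_{l\ge1}\mathbb E_x\big[\mathbf 1\{\tau\ge l\}P(X_{l-1},B)\big]\le M\mu(B)\,\mathbb E_x\tau.\tag{14}$$

The transition density of this chain with respect to $\mu_W$ is therefore at most $M\,\mathbb E_x\tau$. It belongs to $L^q(\mu_W\otimes\mu_W)$ whenever $\mathbb E_{\mu_W}(\tau^q)<\infty$. It is also positive almost everywhere, so A3 holds by Section 2.2. Thus Theorem 1 applies to the stationary version of this chain, and so does Theorem 4(b) if $q>2$.

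It remains to treat the initial law. By Kac's formula, $\mathbb E_\mu\tau=\mu(W)\,\mathbb E_{\mu_W}[\tau(\tau+1)/2]$, which is finite. By (14), the first value in $W$ has a bounded density with respect to $\mu_W$. So the shuffled law is at most a constant multiple of its stationary version, and both conclusions follow. □

### 6.7 Proof of Corollary 8

Let $k^{(\ell)}$ be the density of $P^\ell$ with respect to $\mu$. The sequence $Y^{(\ell)}$ is a stationary Markov chain with invariant law $\mu_2$. Its transition density with respect to $\mu_2$, from $(x,y)$ to $(x',y')$, is $k^{(\ell)}(y,x')$.

For $\ell=1$, this density has the same norms as $k$, and the Markov property shows that the maximal correlation is $\rho$. This proves (a).

For general $\ell$ we have $\|k^{(\ell)}-1\|_2=\|P_0^\ell\|_{HS}\le\rho^{\ell-1}\|k-1\|_2$. So (b) follows from Theorem 4(a).

For (c), the empirical process of the $2n$ transitions is the average of the empirical processes of the $n$ odd and the $n$ even transitions. By convexity, $\Delta$ is at most the average of the two corresponding statistics. By (a) and the argument of Section 6.5, each of them has expectation at most $C/n$. Inequality (13) is unchanged, and (c) follows. □
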